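# A Sharp Limit on What Replay Retains in Modern Hopfield Networks under Slow Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Takeda, Oizumi and Karakida measure forgetting in a modern Hopfield network by the rise in energy after a small rotation of the memories, and propose replaying the samples of highest energy. We determine how much of an old attractor such replay preserves when the rotation is repeated. We take finitely many nonnegative unit memories whose overlaps decay by a factor $e^{-\kappa}$ per task, up to an exponentially small error. This holds for explicit rotations in polynomial dimension, and for their random rotations when the dimension is exponential in the inverse temperature $\beta$. Let $\beta\to\infty$ with $\beta^2\kappa\to\gamma\in(0,\infty)$, over $T$ task changes with $\kappa T\to\infty$ and $\log T=o(\beta)$. If the same samples are replayed from every task, we prove that the largest overlap of an attractor with a replayed Task-1 memory converges to
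$$\max\{0,\ 1-2\pi^2/\gamma\}.$$
This covers energy-guided replay and replay of all past data. For $\gamma\le2\pi^2$, full replay therefore lowers the energy of every state and yet leaves no attractor correlated with Task 1. In the same regime, replaying a fresh uniformly random choice of $K$ of the $N$ samples from each task, with $1\le K<N$, retains every memory with overlap tending to one in probability.

## 1 Introduction

Modern Hopfield networks (MHNs) have an explicit energy that is also, up to scaling and a constant, the negative log-density of noised training data [2, 3]. Takeda, Oizumi and Karakida [1] used this energy to study continual learning in generative models. They model a task change as a small rotation of the memories and call the resulting rise in energy *intrinsic forgetting*. For a cluster with one outlier, at an inverse temperature much larger than the logarithm of the number of memories, they show that the outlier suffers the largest rise and gains the most from being replayed. This leads them to replay the $K$ samples of highest energy.

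Their analysis concerns one task change and the value of the energy at an old fixed point. It is natural to seek a stronger guarantee, one that covers many task changes and says that the network still has an attractor near the old memory. Replaying everything is the obvious test, since no other subset of the past data gives a lower energy at any state.

We find exactly how far this strengthening goes under slow rotation. Successive versions of a memory form a chain, and an attractor is an average over a short stretch of it. One might expect the first version merely to be blurred with its neighbours. However, the chain has an end, and the absence of earlier versions pushes the attractor toward later ones. Only the discreteness of the chain resists this push. Both effects are exponentially small in $\beta$, and they balance at a distance of order one from the original memory.

Our contributions all hold under Assumption 3.1: finitely many nonnegative memories, overlaps $e^{-\kappa|s-t|}$ up to exponentially small error, $\beta^2\kappa\to\gamma$, and $1/\kappa\ll T=e^{o(\beta)}$.

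- **The exact limit of replay with a fixed selection (Theorem 4.1).** The best overlap of an attractor with a replayed Task-1 memory tends to $\max\{0,1-2\pi^2/\gamma\}$. The limit is the same for outliers and cluster members, and for top-$K$ and full replay. Since $\kappa$ is, to leading order, the intrinsic forgetting caused by one task change, sequences with less intrinsic forgetting per step retain less.
- **A complete separation from random replay (Theorem 5.1).** A fresh random choice of $K$ of the $N$ samples per task, $1\le K<N$, gives limiting overlap $1$ for all $N$ memories. For $\gamma\le2\pi^2$, energy-guided replay with the same budget gives limiting overlap $0$ for all of them.

## 2 Related Work

**Continual learning in associative memories.** The closest work is [1], from which we take the energy, the rotation ensemble, the definition of intrinsic forgetting and the top-$K$ rule. Our results do not contradict its two theorems. They limit the extension of those theorems to attractors and long task sequences. McAlister et al. [4] benchmark sequential learning methods in dense associative memories, and Si and Qin [5] observe representational drift under replay in trained networks. We know of no earlier theorem that locates the attractors of an MHN under repeated replay.

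**Storage of correlated sequences.** Blumenfeld et al. [6] showed that a classical Hopfield network storing a gradual morph can merge it into one attractor near its middle, and that unequal storage weights change the outcome. The idea that attractors move inward from the ends of a stored sequence is theirs. In the MHN at large $\beta$ this effect is exponentially weak, and the question is how it compares with pinning by the individual patterns. Löwe [7] studied the capacity of the classical model for Markov-correlated patterns.

**Pinning on lattices.** The energy needed to move a localized state by one lattice site is the Peierls–Nabarro barrier. For the discrete nonlinear Schrödinger equation, Jenkinson and Weinstein [8] prove an exponentially small upper bound, and Lustri et al. [9] derive exponential asymptotics for dark solitons. In the related problem of separatrix splitting, the exponent is set by the nearest complex singularity of the continuum solution. See Fontich and Simó [10] for upper bounds, and Gelfreich [11], completing Lazutkin's programme, for the standard map. Our constant $2\pi^2$ agrees with that principle, but we do not use these results. We bound pinning from above by Cauchy's majorant method. To bound it from below, we make quantitative an argument of Lenzmann and Sok [12], who show that equality in a Fourier majorant inequality forces the Fourier phase to be affine.

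## 3 Preliminaries

### 3.1 Modern Hopfield Energy

For a finite set $X$ of unit vectors, put $Z(\xi)=\sum_{x\in X}e^{\beta\langle x,\xi\rangle}$. The energy is
$$E(\xi\mid X)=\frac12\|\xi\|^2-\frac1\beta\log Z(\xi)=-\frac12-\frac1\beta\log\sum_{x\in X}e^{-\beta\|\xi-x\|^2/2}.\tag{1}$$
With softmax weights $p_x=e^{\beta\langle x,\xi\rangle}/Z$, we have $\nabla E=\xi-\sum_xp_xx$ and $\nabla^2E=I-\beta\,\mathrm{Cov}_p(x)\preceq I$. The retrieval update $\xi\mapsto\sum_xp_xx$ therefore satisfies
$$E\big(\xi-\nabla E(\xi)\big)\le E(\xi)-\tfrac12\|\nabla E(\xi)\|^2.\tag{2}$$
In particular, all limit points of retrieval are fixed points. By an *attractor* we mean a local minimum of $E$. The intrinsic forgetting of [1] is $\Delta E(\xi)=E(\xi\mid X_{\rm new})-E(\xi\mid X_{\rm old})$.

### 3.2 A Sequence of Small Rotations

Fix distinct unit vectors $x_1,\dots,x_N\in\mathbb R^{d_0}$ with nonnegative coordinates, and let $C_{jl}=\langle x_j,x_l\rangle$. Normalized images are an example. So is the configuration of [1], with cluster members $\sqrt c\,e_0+\sqrt{1-c}\,e_j$ and a further basis vector as the outlier.

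The task at time $t=0,\dots,T$ is a set of unit vectors $X_t=\{x_{1,t},\dots,x_{N,t}\}\subset\mathbb R^d$. Task 1 is $X_0$. We call $(x_{j,t})_t$ the $j$th *chain*.

**Assumption 3.1 (Slow rotation).** As $\beta\to\infty$, with $N$ and $C$ fixed,
$$\beta^2\kappa\to\gamma\in(0,\infty),\qquad \kappa T\to\infty,\qquad \log T=o(\beta),$$
$$\big|\langle x_{j,s},x_{l,t}\rangle-C_{jl}e^{-\kappa|s-t|}\big|\le e^{-3\beta}\quad\text{for all }j,l,s,t.\tag{3}$$

The condition $\log T=o(\beta)$ keeps the whole history within the low-temperature regime of [1]. By (1) and (3), one task change without replay gives $\Delta E(x_{j,0})=(1+o(1))\kappa$.

Appendix A verifies (3) for three sequences of the form $X_t=V_tX_{t-1}$:

- **(a)** Independent rotations from the ensemble of [1], namely $V_t=\exp(\varepsilon(W_t-W_t^\top)/2)$ with standard Gaussian $W_t$. We require $\beta^2\varepsilon^2d/4\to\gamma$ and $d\ge e^{7\beta}$, and (3) then holds with probability tending to one.
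- **(b)** Deterministic rotations by the angle $\arccos e^{-\kappa}$, in dimension $d_0(T+1)$.
- **(c)** A single map, the cyclic shift by one coordinate, applied $T\le\beta^3$ times to suitable signals in dimension $O(\beta^4)$.

## 4 The Limit of Energy-Guided Replay

**Retained overlap.** Suppose the samples with indices in $R_t\subset\{1,\dots,N\}$ are kept from the task at time $t$. The final network stores
$$X=X_T\cup\{x_{j,t}:0\le t<T,\ j\in R_t\}.$$
We measure what remains of the $j$th Task-1 memory by
$$m_j=\sup\{\langle x_{j,0},\xi\rangle:\ \xi\text{ is a local minimum of }E(\cdot\mid X)\}.$$
An upper bound on $m_j$ applies to every retrieval procedure that ends at an attractor, whatever its cue.

### 4.1 Theoretical analysis: a fixed replay set under slow rotation

**Setup.** Let $R_t=R\ne\emptyset$ for all $t$. Full replay is the case $R=\{1,\dots,N\}$. Top-$K$ replay is also of this form, if the energy of a sample is computed within its own task as in [1] and ties are broken by index. Indeed, rotations do not change these energies.

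Measured by energy, this replay succeeds. Between $X_0$ and $X$ we have $\Delta E(x_{j,0})<0$ for all $j\in R$ and large $\beta$, because $x_{j,0}$ and $x_{j,1}$ alone contribute $(2-o(1))e^\beta$ to $Z$. Under full replay, $\Delta E(\xi)<0$ at every state $\xi$.

**Theorem 4.1 (Sharp retention law).** *Under Assumption 3.1, let the replay set $R\neq\emptyset$ be fixed and put $m_*=\max\{0,1-2\pi^2/\gamma\}$. Then, for every $j$,*
$$m_j\ \longrightarrow\ m_*\max_{l\in R}C_{jl}.$$
*In particular, $m_j\to m_*$ for $j\in R$. For such $j$, every limit point of retrieval started at $x_{j,0}$ has overlap at most $m_*+o(1)$ with $x_{j,0}$.*

*Proof sketch.* Put $h=\beta\kappa\sim\gamma/\beta$. At a fixed point near a chain, the softmax weights spread over about $1/h$ tasks, with profile $\frac h4\operatorname{sech}^2(h(t-t_*)/2)$. If the overlap with the first version is $m$, the missing versions at times $t<0$ would have had total weight $e^{-(1-m)\beta+o(\beta)}$. This is the size of the push away from the end. Translating the profile by a fraction of a step costs energy $e^{-2\pi^2/h+o(\beta)}$, an exponent that reflects the poles of the profile at distance $\pi/h$ from the real axis. The two balance when $1-m=2\pi^2/\gamma$. Appendix B gives the complete proof in both directions. $\square$

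In the cluster-plus-outlier model with $K=1$, the rule of [1] replays the outlier from every task. For $\gamma\le2\pi^2$, all attractors are nevertheless asymptotically orthogonal to the original outlier, although it is still stored.

### 4.2 Application to diffusion models

By (1), the density of the training set after adding Gaussian noise of variance $1/\beta$ is proportional to $e^{-\beta E}$ [3]. Theorem 4.1 therefore describes the modes of an exact-score diffusion model at that noise level. The distance between consecutive versions of a sample is about $\sqrt{2\kappa}$, and the threshold is $\sqrt{2\kappa}=2\pi/\beta$. At or below it, no mode remains correlated with Task 1 in the limit.

This is a statement about a fixed noise level. An exact reverse process run to zero noise still produces every stored sample.

## 5 Random Replay Retains Every Memory

The loss in Theorem 4.1 comes from the regularity of the selection.

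**Theorem 5.1 (Random replay).** *Under Assumption 3.1, draw $R_0,\dots,R_{T-1}$ independently of each other and of the tasks, from a fixed distribution with $0<\Pr(j\in R_t)<1$ for every $j$. Then $m_j\to1$ in probability for every $j$, whatever the value of $\gamma$. This applies to uniformly random subsets of size $K$, for $1\le K<N$.*

*Intuition.* Random omissions make some stretches of a chain denser than others. The resulting energy differences are at least polynomially small in $\beta$, so they overcome the exponentially small push from the end. One of the dense stretches traps an attractor before the chain has moved appreciably from its start. Appendix C gives the proof.

Every random buffer is a subset of the full buffer, so its energy is at least as high at every state. Thus one buffer can dominate another in replay gain at all states, and yet retain overlap $0$ where the other retains overlap $1$.

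## 6 Conclusion and Limitations

Under slow rotation, replay with a fixed selection retains limiting overlap exactly $\max\{0,1-2\pi^2/\gamma\}$ with the samples that it replays, while random replay retains overlap $1$. Over long task sequences, an upper bound on intrinsic forgetting alone cannot guarantee that old attractors survive.

**Limitations.** (i) *Dimension.* For the random rotations of [1] we need $d\ge e^{7\beta}$. In polynomial dimension we expect fluctuations of the overlaps to trap attractors much as random replay does, but we have not proved this. The deterministic sequences (b) and (c) have no such restriction. (ii) *Time.* The theorems concern attractors and limit points. The forces involved are exponentially small, and we make no claim about a bounded number of updates. The existence statements do not say that retrieval from $x_{j,0}$ reaches the attractor that we construct. (iii) *Scope.* The results are asymptotic and concern explicit memories. We report no experiments with trained score networks.

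# Appendices

Throughout, $\beta$ is large and $h=\beta\kappa$. A quantity is *negligible* if it is $O(\beta^{-n})$ for every $n$. Implied constants may depend on $N$, $C$, $\gamma$ and parameters declared fixed.

## A The Cyclic Model and the Three Task Sequences

Let $L=2\lceil\beta^4\rceil$ and $T_0=\min\{T,\lceil\beta^3\rceil\}$, so that $\kappa T_0\to\infty$. On the cycle $\mathbb Z_L$, with $|t|$ the cyclic distance to $0$, put
$$k(t)=\frac{\cosh\kappa(L/2-|t|)}{\cosh(\kappa L/2)}=e^{-\kappa|t|}+O(e^{-\kappa L/2}).$$
The error is $e^{-\Omega(\beta^2)}$, and $|k(t+1)-k(t)|\le\kappa$.

Let $\Gamma=\frac{2\pi}L\mathbb Z\cap(-\pi,\pi]$, with addition modulo $2\pi$. For $\theta\in\Gamma$ write $\hat f(\theta)=L^{-1}\sum_tf_te^{-i\theta t}$, and let $\|\hat f\|_1=\sum_\theta|\hat f(\theta)|$. Summing geometric series shows that convolution with $\beta k$ multiplies $\hat f$ by
$$\Lambda(\theta)=\beta\tanh(\kappa L/2)\,\frac{\sinh\kappa}{\cosh\kappa-\cos\theta}.$$
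Since $\theta^2/(4\sin^2(\theta/2))\le1+\theta^2$ for $|\theta|\le\pi$, we have
$$\frac1L\sum_\theta\Lambda(\theta)=\beta,\qquad \Lambda(\theta)\ge\frac h{2(\kappa^2+\theta^2)},\qquad \theta^2\Lambda(\theta)\le(2+o(1))\,h\,(1+\theta^2).\tag{4}$$

Define $y_0\in\mathbb R^L$ by $\hat y_0=L^{-1}\sqrt{\Lambda/\beta}$, and let $y_t$ be its shift by $t$. Then $\langle y_s,y_t\rangle=k(s-t)$. The *cyclic memories* are $y_{j,t}=x_j\otimes y_t$, in the space $\mathcal H=\mathbb R^{d_0}\otimes\mathbb R^L$.

**The three sequences.** For (c), take $x_{j,t}=y_{j,t}$.

For (b), take $x_{j,t}=x_j\otimes z_t$, where $z_0=e_0$ and $z_t=e^{-\kappa}z_{t-1}+\sqrt{1-e^{-2\kappa}}\,e_t$. The map $V_t$ rotates the second factor in the plane spanned by $z_{t-1}$ and $e_t$.

For (a), take $x_{j,0}=x_j$, padded with zeros. Invariance under conjugation gives $\mathbb EV_t=e^{-\kappa}I$, where expanding the trace gives $1-e^{-\kappa}=\varepsilon^2(d-1)/4+O(\varepsilon^4d^2)$. By independence, $\langle x_{j,s},x_{l,t}\rangle$ has mean $C_{jl}e^{-\kappa|s-t|}$. It is an $\varepsilon\sqrt T$-Lipschitz function of the Gaussian entries, because the exponential is 1-Lipschitz on skew-symmetric matrices in operator norm. By Gaussian concentration, (3) fails with probability at most $2N^2(T+1)^2\exp(-e^{-6\beta}/(2\varepsilon^2T))$, which tends to zero.

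**Lemma A.1 (Embedding).** *Under Assumption 3.1, after appending zero coordinates to the $x_j$, we may embed $\mathbb R^d$ isometrically in $\mathcal H$ so that $\|x_{j,t}-y_{j,t}\|\le e^{-1.4\beta}$ for all $j$ and $0\le t<T_0$.*

*Proof.* The Gram matrices $G,G'$ of the two families satisfy $\|G-G'\|\le2NT_0e^{-3\beta}$. For positive semidefinite matrices, $\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}$ in operator norm [13, Theorem X.1.1]. Once $\mathcal H$ is large enough, the two families are the columns of $UG^{1/2}$ and $U'G'^{1/2}$, for isometries $U,U'$ into $\mathcal H$. Apply an orthogonal map taking $U$ to $U'$. $\square$

No estimate below depends on $d_0$. A local minimum of $E(\cdot\mid X)$ on $\mathcal H$ lies in the convex hull of $X$, so it is also a local minimum on $\mathbb R^d$.

## B Full Derivation of Theorem 4.1

Subsection B.1 describes the softmax weights near a chain. Subsection B.2 excludes fixed points close to the start of a chain. Subsection B.3 proves a pinning barrier in the cyclic model, and Subsection B.4 combines these results. We relabel so that the chain under study is chain $1\in R$. Sums over chains run over $R$.

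### B.1 Localization and the limiting profile

**Localization.** Suppose $\|\xi-x_{1,t_0}\|\le r$, where $\kappa t_0=O(1)$ and $\beta^{-1/4}\le r\to0$. Then
$$\text{the softmax weight outside }\{x_{1,t}:|t-t_0|\le5r/\kappa\}\text{ is negligible.}\tag{5}$$
Indeed, $x_{1,t_0}$ has overlap at least $1-r$ with $\xi$. The $e^{o(\beta)}$ memories on other chains or at times $t\ge T_0$ have overlap at most $1-\Omega(1)$. The remaining excluded memories number at most $L$ and have overlap at most $1-3r$. The same statement holds for the cyclic memories, with any $t_0$.

**Lemma B.1 (Logistic profile).** *Let $J$ be an interval of integers with $\kappa|J|\to0$. Let $(p_t)_{t\in J}$ be positive with sum $1-o(1)$, and suppose $p_t=o(h)$ at the right endpoint. Suppose that, uniformly on $J$,*
$$\log p_t=\beta\sum_{s\in J}k(t-s)p_s+\mathrm{const}+o(h).$$
*Then there is $t_*\in J$ with $p_{t_*}=(\frac14+o(1))h$ and $\sum_tp_th^2(t-t_*)^2=O(1)$. Moreover, $\chi(\theta)=\sum_tp_te^{-i\theta(t-t_*)}$ satisfies*
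$$\chi(ah)\to\frac{\pi a}{\sinh\pi a}\quad\text{locally uniformly in }a\in\mathbb R.$$

*Proof.* Let $G_t=\sum_{s\le t}p_s$. Within $J$, the difference $k(t+1-s)-k(t-s)$ equals $-\kappa(1+o(1))$ for $s\le t$ and $\kappa(1+o(1))$ for $s>t$. Hence
$$\log(p_{t+1}/p_t)=h(1-2G_t+o(1)),\tag{6}$$
and so $p_{t+1}-p_t=hp_t(1-2G_t+o(1))$. Summing from $t$ to the right endpoint first gives $p_t=O(h)$. The same sum is then $h$ times a Riemann sum for $\int_{G_t}^1(1-2g)\,dg$, up to $o(h)$, which gives
$$G_t-G_{t-1}=p_t=h\big(G_t(1-G_t)+o(1)\big).$$
Let $t_*$ be the first index with $G_t\ge\frac12$. The sequence $G_t$ runs from $o(1)$ to $1-o(1)$. While it stays in a compact subset of $(0,1)$, the quantity $\log\frac{G_t}{1-G_t}$ grows by $h(1+o(1))$ per step. Thus the law of $h(t-t_*)$ converges to the logistic law, whose characteristic function is $\pi a/\sinh\pi a$. Beyond the quartiles, (6) gives geometric decay with ratio at most $e^{-h/3}$, which bounds the second moment. $\square$

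### B.2 No fixed point near the start of a chain

**Proposition B.2.** *Suppose that, along a sequence $\beta\to\infty$, there are fixed points $\xi$ of $E(\cdot\mid X)$ with $\|\xi-x_{1,t_0}\|\to0$ and $e^{-\kappa t_0}\to m>0$. Then $m\le1-2\pi^2/\gamma$.*

*Proof.* For $j\in R$ and $0\le t<T_0$, let $p_{j,t}$ be the softmax weight of $x_{j,t}$. Set $p_{j,t}=0$ elsewhere on $\mathbb Z_L$. With $Z=Z(\xi)=e^{\beta+o(\beta)}$, define on the whole cycle
$$\phi_j=\beta\sum_lC_{jl}\,k*p_l,\qquad F_{j,t}=e^{\phi_{j,t}}/Z,\qquad b=F-p.$$
We have $|\phi_{j,t+1}-\phi_{j,t}|\le h$. By (5), $\phi_{j,t}=\beta(C_{j1}e^{-\kappa|t-t_0|}+o(1))$ uniformly. The weight of the missing versions is therefore
$$B:=\sum_j\sum_{-T_0\le t<0}F_{j,t}=e^{-(1-m)\beta+o(\beta)}.\tag{7}$$

Stored memories with $t\ge T_0$ have total weight at most $e^{-\beta+o(\beta)}$. So the fixed-point equation and (3) give $|\phi_{j,t}-\beta\langle x_{j,t},\xi\rangle|\le e^{-\beta+o(\beta)}$ for $0\le t<T_0$. Also $\phi_{j,t}=o(\beta)$ outside $[-T_0,T_0)$. Together these give
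$$\sum_j\sum_{t\notin[-T_0,0)}|b_{j,t}|\le e^{-\beta+o(\beta)}\le e^{-m\beta/2}B.\tag{8}$$

If $D$ is a real antisymmetric convolution operator on $\mathbb Z_L$, then the map $p\mapsto(D\phi_j)_j$ is antisymmetric, so $\sum_{j,t}p_{j,t}(D\phi_j)_t=0$. In other words,
$$\sum_{j,t}b_{j,t}(D\phi_j)_t=\sum_{j,t}F_{j,t}(D\phi_j)_t.\tag{9}$$
We use (9) first with a finite difference and then with the derivative of a trigonometric interpolant.

**Step 1: a polynomial bound on $B$.** Let $(D_0f)_t=(f_{t+1}-f_{t-1})/2$. For $-T_0\le t<0$ all the mass of $p$ lies to the right of $t$, so $(D_0\phi_j)_t=\phi_{j,t}\sinh\kappa+O(\beta e^{-\kappa L/2})$. The terms of (7) with $\phi_{j,t}<m\beta/2$ sum to $o(B)$. With (8), this gives
$$\sum_{j,t}b_{j,t}(D_0\phi_j)_t\ge mhB/3.\tag{10}$$
On each chain,
$$\sum_tF_t(D_0\phi)_t=\sum_t\frac{F_t+F_{t+1}}2(\phi_{t+1}-\phi_t)=\sum_t\big(F_{t+1}-F_t+O(h^3F_t)\big).$$
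The differences telescope, so (9) gives $hB=O(h^3(1+B))$. Hence
$$B=O(h^2).\tag{11}$$

**Step 2: the Fourier norm of $b$.** Consecutive values of $F_j$ differ by a factor of at most $e^h$, and $T_0\ge1/h$. Hence the two endpoint values of $F_j$ on $[-T_0,0)$ are $O(hB)$, and $F_j\mathbf 1_{[-T_0,0)}$ has total variation $O(hB)$. By summation by parts, its Fourier coefficient at $\theta\ne0$ is $O(hB/(L|\theta|))$. At $\theta=0$ it is at most $B/L$. Using (8) for the rest of $b$, we obtain
$$\sum_j\|\hat b_j\|_1=O(hB\log\beta).\tag{12}$$

**Step 3: the Fourier norm of $\phi$.** We claim that
$$A:=\frac1Z\sum_je^{\|\hat\phi_j\|_1}=\Big(\frac14+o(1)\Big)h.\tag{13}$$
For $j\ne1$, (4) and (5) give $\|\hat\phi_j\|_1\le\beta(C_{j1}+o(1))$. Since $C_{j1}<1$, these terms are negligible.

By (5), Lemma B.1 applies to $p_1$ on $J=\{t\ge0:|t-t_0|\le6r/\kappa\}$, where $r=\max\{\beta^{-1/4},\|\xi-x_{1,t_0}\|\}$. Up to a negligible error,
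$$\|\hat\phi_1\|_1-\phi_{1,t_*}=\frac1L\sum_{\theta\ne0}\Lambda(\theta)\big(|\chi(\theta)|-\operatorname{Re}\chi(\theta)\big).$$
Put $a=\theta/h$. The bracket tends to zero locally uniformly in $a$, because the limit of $\chi$ is positive. By the second-moment bound it is $O(\min\{1,a^2\})$. Also $\Lambda/L=O(1/(Lha^2))$, and the grid of values of $a$ has mesh $2\pi/(Lh)\to0$. So the sum tends to zero. Since $e^{\phi_{1,t_*}}/Z=(\frac14+o(1))h$, (13) follows.

**Step 4: a majorant.** For $\sigma\ge0$ define
$$M(\sigma)=\sum_\theta\Lambda(\theta)\sum_l|\hat p_l(\theta)|\,\big(\cosh(\sigma\theta/h)-1\big).$$
Define $M_j$ in the same way with $|\hat\phi_j|$ in place of $\Lambda\sum_l|\hat p_l|$. Then $M_j$ and its first two derivatives are bounded by those of $M$.

Extend $\phi_j$ to a real trigonometric polynomial $\phi_j(z)$ with frequencies in $[-\pi,\pi]$, splitting the coefficient at $\pi$ equally between $\pm\pi$. Write
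$$F_j(z)=e^{\phi_j(z)}/Z=\sum_{\omega\in(2\pi/L)\mathbb Z}f_j(\omega)e^{i\omega z}.$$
Replacing every coefficient of $\phi_j$ by its modulus replaces $f_j$ by an even sequence $g_j\ge|f_j|$, and
$$\sum_\omega g_j(\omega)\cosh(\sigma\omega/h)=Z^{-1}e^{\|\hat\phi_j\|_1+M_j(\sigma)}.$$
Apply $1+h^2\partial_\sigma^2$ to this identity. Restriction to the integers folds each $\omega$ to a frequency $\theta\in\Gamma$ with $|\theta|\le|\omega|$. Therefore
$$\sum_{j,\theta}(1+\theta^2)|\hat F_j(\theta)|\cosh(\sigma\theta/h)\le Ae^M\big(1+h^2(M''+M'^2)\big).$$
Now use $p=F-b$ together with (4), (12) and (13):
$$M''\le\Big(\frac12+o(1)\Big)e^M\big(1+h^2(M''+M'^2)\big)+O\big(Be^{\pi\sigma/h}\log\beta\big).\tag{14}$$

Fix $\sigma_0\in(0,\pi)$, and define $\sigma_1$ by
$$e^{-\pi\sigma_1/h}=\max\{e^{-\pi\sigma_0/h},\ B\log^2\beta\}.$$
By (11), $\sigma_1/h\to\infty$. On $[0,\sigma_1]$ the last term of (14) is $o(1)$.

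Fix $\alpha>1$ with $\alpha\sigma_0<\pi$. The function $\bar M(\sigma)=-2\log\cos(\alpha\sigma/2)$ solves $\bar M''=\frac{\alpha^2}2e^{\bar M}$, and it and its first two derivatives are bounded on $[0,\sigma_0]$. Both $M$ and $\bar M$ vanish at $0$ together with their first derivatives. On any initial subinterval of $[0,\sigma_1]$ where $M'\le\bar M'$, we can absorb the $h^2$ terms in (14) and get $M''\le(\frac12+o(1))e^{\bar M}<\bar M''$. By continuity, the inequality $M'\le\bar M'$ persists on all of $[0,\sigma_1]$. Thus
$$M(\sigma_1)=O(1),\qquad \sum_\theta\theta^2|\hat\phi_j(\theta)|\le h^2M''(0)=O(h^2).\tag{15}$$

**Step 5: the exponential bound on $B$.** Let $(D\phi_j)_t=\phi_j'(t)$. This is a real antisymmetric convolution, with multiplier $i\theta$ for $|\theta|<\pi$ and $0$ at $\pi$. Since $|\theta-\sin\theta|\le\theta^2$, (15) gives $|D\phi_j-D_0\phi_j|=O(h^2)$. By (8) and (10), the left side of (9) is at least $mhB/4$.

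The right side of (9) is
$$\sum_{j,t}F_j'(t)=L\sum_j\sum_{n\in\mathbb Z}2\pi in\,f_j(2\pi n).$$
By (15), $\phi_j''=O(h^2)$ on the real line, and so $\phi_j'=O(h)$ there. Hence $\int_0^LF_j=O(\sum_tF_{j,t})=O(1)$. Since $\phi_j$ is real on the real line,
$$\operatorname{Re}\phi_j(t\pm i\sigma_1/h)\le\phi_j(t)+M(\sigma_1)\qquad(t\in\mathbb R).$$
Shifting the contour in the integral for $f_j(\omega)$ gives $L|f_j(\omega)|=O(e^{-|\omega|\sigma_1/h})$. So (9) yields
$$hB=O(e^{-2\pi\sigma_1/h})=O\big(e^{-2\pi\sigma_0/h}+B^2\log^4\beta\big).$$
By (11), the last term is $o(hB)$. Comparing with (7) and using $1/h\sim\beta/\gamma$, we get $1-m\ge2\pi\sigma_0/\gamma$. Let $\sigma_0\uparrow\pi$. $\square$

### B.3 A lower bound on the pinning barrier

Let $E^\circ$ be the energy on $\mathcal H$ with memories $\{y_{j,t}:j\in R,\ t\in\mathbb Z_L\}$. It is invariant under cyclic shifts. Let $U$ be the union of the closed balls of radius $r_0$ around the points $y_{1,t}$. Here $r_0\in(0,1)$ is fixed and less than $\frac13\sqrt{2-2C_{1j}}$ for all $j\ne1$. Put $e_{\min}=\min_UE^\circ$, so that $e_{\min}\le-\frac12$ by (1).

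**Proposition B.3.** *Fix $\lambda$ with $2\pi^2/\gamma<\lambda<1$, and let $\eta=e^{-\lambda\beta}$. The set $S=\{\xi\in U:E^\circ(\xi)\le e_{\min}+\eta\}$ is a disjoint union of compact sets $S_n$, $n\in\mathbb Z_L$. Each $S_n$ contains a point of energy $e_{\min}$ and lies within $o(1)$ of $y_{1,n}$.*

*Proof.* We assign a continuous position on the cycle to each $\xi\in S$ and show that it is always close to an integer. All estimates are uniform over $S$. Fix $\sigma>\pi$ with $2\pi\sigma/\gamma<\lambda$, and put $\zeta=e^{-\pi\sigma/h}$. Then $\eta/\zeta^2=e^{-\Omega(\beta)}$.

By (1), each $\xi\in S$ is within $\beta^{-1/4}$ of a memory, which must lie on chain 1. By (5), the retrieval update of $\xi$ stays in $U$. So (2) gives
$$\|\nabla E^\circ(\xi)\|^2\le2\eta\qquad(\xi\in S).\tag{16}$$

**Step 1: removing the Fourier phases.** Regard $\xi\in S$ as $d_0$ functions on $\mathbb Z_L$. Define $\xi^\sharp$ by replacing all their Fourier coefficients by their moduli. This map preserves the norm and is 1-Lipschitz. It sends every $y_{1,t}$ to $y_{1,0}$, so $\|\xi^\sharp-y_{1,0}\|\le\beta^{-1/4}$.

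Put $\phi_{j,t}=\beta\langle y_{j,t},\xi\rangle$ and $\psi_{j,t}=\beta\langle y_{j,t},\xi^\sharp\rangle$. Since $x_j$ and $\hat y_0$ are nonnegative, $|\hat\phi_j|\le\hat\psi_j$. Consequently, for every integer $n\ge1$,
$$\sum_t\psi_{j,t}^n=L\sum_{\theta_1+\dots+\theta_n=0}\hat\psi_j(\theta_1)\cdots\hat\psi_j(\theta_n)\ \ge\ \sum_t\phi_{j,t}^n.\tag{17}$$
The partition sums at $\xi^\sharp$ and $\xi$ thus satisfy $Z^\sharp\ge Z$, so $\xi^\sharp\in S$. Moreover $\log(Z^\sharp/Z)\le\beta\eta$. From now on write $\phi=\phi_1$ and $\psi=\psi_1$. Since (17) holds on every chain,
$$0\le\sum_t(e^{\psi_t}-e^{\phi_t})\le Z^\sharp-Z\le\beta\eta Z^\sharp.\tag{18}$$

Define
$$P(\theta)=\frac1{Z^\sharp}\sum_te^{\psi_t+i\theta t},\qquad Q(\theta)=\frac1{Z^\sharp}\sum_te^{\phi_t+i\theta t}.$$
Then $P=(L/Z^\sharp)\exp_*\hat\psi$, where $\exp_*f=\sum_{n\ge0}f^{*n}/n!$ is the convolution exponential on $\Gamma$. The same expansion for $Q$ shows that $|Q|\le P\le1$. Also $P$ is even.

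**Step 2: no Fourier coefficient is too small.** We claim that
$$P(\theta)\ge\zeta\quad\text{and}\quad\hat\psi(\theta)\ge\zeta\beta^{-6}\qquad\text{for all }\theta\in\Gamma.\tag{19}$$
Let $p_l$ be the softmax weights at $\xi^\sharp$. Their Fourier coefficients are nonnegative, and $\hat p_1=P/L$. By (16), $\hat\psi=\Lambda\sum_lC_{1l}\hat p_l+O(\beta\sqrt\eta)$. With (4), this gives
$$\hat\psi\le\frac\Lambda L+O(\beta\sqrt\eta),\qquad \hat\psi(\theta)\ge\frac{hP(\theta)}{4L(\kappa^2+\theta^2)}\ \text{ whenever }P(\theta)\ge\zeta.\tag{20}$$
So it suffices to prove the bound on $P$. By (5) and (16), Lemma B.1 applies to $p_1$ on $|t|\le6\beta^{-1/4}/\kappa$. Since $P=|P|$, it gives $P(ah)\to\pi a/\sinh\pi a$ locally uniformly.

Fix a large $a_0$, and let $\nu$ be the restriction of $\hat\psi$ to $[a_0h,\pi]$. By (4) and (20), $\|\nu\|_1\le1/a_0$ for large $\beta$. Put $P_0=(L/Z^\sharp)\exp_*(\hat\psi-\nu)$. Then $0\le P_0\le P\le1$ and $P=P_0*\exp_*\nu$. Hence
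$$P_0\ge P-(e^{1/a_0}-1),\qquad P\ge\tfrac12P_0*\nu*\nu.\tag{21}$$
As $\pi/\sinh\pi>\frac14$, we have $P_0\ge\frac15$ on $|\theta|\le h$.

We prove by induction on the grid point $\theta=ah\in[a_0h,\pi]$ that
$$P(ah)\ge a^5e^{-\sigma a}.$$
For $a\in[a_0,3a_0]$ this follows from the limit of $P$, since $\sigma>\pi$ and $a_0$ is large. For $a>3a_0$, consider the pairs of grid points $\theta_1,\theta_2$ within $h/2$ of $\theta/2$. There are at least $(Lh/7)^2$ such pairs. Each has $|\theta-\theta_1-\theta_2|\le h$ and $\theta_1,\theta_2\in[a_0h,\theta)$. The induction hypothesis gives $P(\theta_1),P(\theta_2)\ge\zeta$, so (20) and (21) yield
$$P(ah)\ge\frac1{10}\Big(\frac{Lh}7\Big)^2\frac1{(4Lha^2)^2}\Big(\frac{a-1}2\Big)^{10}e^{-\sigma(a+1)}\ge a^5e^{-\sigma a},$$
provided $a_0$ is large in terms of $\sigma$. This completes the induction. On $[0,a_0h]$, $P$ is bounded below by a positive constant. Hence (19) holds.

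**Step 3: the phase is almost additive.** Let $\delta_n=\sum_t(\psi_t^n-\phi_t^n)$. By (17) and (18), $\delta_n\ge0$ and $\sum_n\delta_n/n!\le\beta\eta Z^\sharp$. Also $\delta_n\le2L(2\beta)^n$. Splitting the sum at $n=\beta^2$ gives
$$\sum_nn^2\delta_n/n!\le\beta^5\eta Z^\sharp+o(1)\le2\beta^5\eta Z^\sharp,$$
because $\eta Z^\sharp=e^{(1-\lambda)\beta+o(\beta)}\ge1$. This bounds both $\sum_t(\psi_te^{\psi_t}-\phi_te^{\phi_t})$ and $\sum_t(\psi_t^2e^{\psi_t}-\phi_t^2e^{\phi_t})$.

Put $u=\hat\phi/\hat\psi$ and $v=Q/P$, so that $|u|,|v|\le1$. In Fourier variables the two bounds read
$$\sum_\theta\hat\psi(\theta)P(\theta)\big[1-\operatorname{Re}\,u(\theta)v(\theta)\big]\le2\beta^5\eta,$$
$$\sum_{\theta,\theta'}\hat\psi(\theta)\hat\psi(\theta')P(\theta+\theta')\big[1-\operatorname{Re}\,u(\theta)u(\theta')v(\theta+\theta')\big]\le2\beta^5\eta.$$
Every term is nonnegative.

Let $\vartheta=2\pi/L$. Since $P(\vartheta)\to1$, (20) gives $\hat\psi(\vartheta)\ge\beta^{-6}$. By (19), each bracket in the first sum, and each bracket with $\theta'=\vartheta$ in the second, has coefficient at least $\zeta^2\beta^{-12}$. These brackets are therefore at most $e^{-\Omega(\beta)}$.

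For $|z|\le1$ we have $|1-z|^2\le2(1-\operatorname{Re}z)$. So both $u(\theta+\vartheta)v(\theta+\vartheta)$ and $u(\theta)u(\vartheta)v(\theta+\vartheta)$ are within $e^{-\Omega(\beta)}$ of $1$. In particular $u$ never vanishes, and
$$u(\theta+\vartheta)=u(\theta)\,u(\vartheta)\,\big(1+O(e^{-\Omega(\beta)})\big)\qquad(\theta\in\Gamma).$$
Multiplying these $L$ identities gives $u(\vartheta)^L=1+o(1)$.

**Step 4: the position is almost an integer.** Define $\tau(\xi)\in\mathbb R/L\mathbb Z$ by $\hat\phi(\vartheta)=|\hat\phi(\vartheta)|e^{-i\vartheta\tau(\xi)}$. By Step 3, $\tau$ is well defined and continuous on $S$, and $e^{-2\pi i\tau}=1+o(1)$. So the compact sets
$$S_n=\{\xi\in S:|\tau(\xi)-n|\le\tfrac14\}$$
partition $S$. A shift by one site preserves $E^\circ$ and $U$, and increases $\tau$ by one. Hence every $S_n$ contains a minimizer.

Finally, let $\xi\in S_n$ be within $\beta^{-1/4}$ of $y_{1,t_0}$. By (5) and (16),
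$$\hat\phi(\vartheta)=\frac{\Lambda(\vartheta)}Le^{-i\vartheta t_0}\big(1+O(\vartheta\beta^{-1/4}/\kappa)\big).$$
Thus $\kappa|n-t_0|=O(\beta^{-1/4})$, and $\|\xi-y_{1,n}\|=o(1)$. $\square$

### B.4 Proof of Theorem 4.1

**Upper bound.** Suppose that, along a subsequence, there are local minima $\xi$ with
$$\langle x_{j,0},\xi\rangle\ge m_*\max_{l\in R}C_{jl}+\delta\tag{22}$$
for a fixed $\delta>0$. Since $\xi=\sum_xp_xx$, (3) shows that the memories with $e^{-\kappa t}\ge\delta/2$ have total weight at least $\delta/3$. Divide them into $O(\sqrt\beta)$ runs, each lying in one chain and having length at most $\beta^{-1/2}/\kappa$. Some run has weight $w=\Omega(\beta^{-1/2})$. Let $x_{l,t_0}$ belong to it. Then $l\in R$, because $\kappa t_0=O(1)$ and $\kappa T\to\infty$.

All members of this run have overlap at least $1-2\beta^{-1/2}$ with $x_{l,t_0}$. Since $\nabla^2E(\xi)\succeq0$,
$$w\,\big(1-2\beta^{-1/2}-\langle x_{l,t_0},\xi\rangle\big)_+^2\le\operatorname{Var}_p\langle x_{l,t_0},x\rangle\le1/\beta.$$
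Together with $\|\xi\|\le1$, this gives $\|\xi-x_{l,t_0}\|\to0$. Pass to a subsequence on which $l$ is constant and $e^{-\kappa t_0}\to m>0$. Proposition B.2 gives $m\le m_*$. But $\langle x_{j,0},\xi\rangle\to C_{jl}m$, which contradicts (22).

**Retrieval.** Let $j\in R$. A limit point $\xi$ of retrieval from $x_{j,0}$ is a fixed point with $E(\xi)\le E(x_{j,0})\le-\frac12$. By (1), it lies within $\sqrt{2\log|X|/\beta}=o(1)$ of a stored memory $x_{l,t_0}$. If (22) held, then $\kappa t_0=O(1)$, and Proposition B.2 would give the same contradiction.

**Lower bound.** Local minima exist because $E$ is coercive. They lie in the convex hull of $X$, so $m_j\ge-e^{-3\beta}$. This settles the case $m_*=0$.

Otherwise fix $m\in(0,m_*)$ and $\lambda\in(2\pi^2/\gamma,\,1-m)$. Relabel so that chain 1 attains $\max_{l\in R}C_{jl}$. Use the embedding of Lemma A.1, and apply Proposition B.3 with $n=\lfloor\kappa^{-1}\log(1/m)\rfloor$. Choose a compact neighbourhood $\mathcal O\subset U$ of $S_n$ that lies within $o(1)$ of $y_{1,n}$ and misses $S\setminus S_n$. Then $E^\circ>e_{\min}+\eta$ on $\partial\mathcal O$, while $E^\circ=e_{\min}$ at an interior point.

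Compare the partition sums of $E(\cdot\mid X)$ and $E^\circ$ on $\mathcal O$. In both, the terms on chains in $R$ with $0\le t<T_0$ sum to $e^{\beta+o(\beta)}$, and corresponding terms agree to relative error $e^{-\beta}$. The other terms of the first sum total at most $e^{o(\beta)}$. The other terms of the second total at most $e^{m\beta+o(\beta)}$. Hence
$$\sup_{\mathcal O}|E(\cdot\mid X)-E^\circ|\le e^{-(1-m)\beta+o(\beta)}<\eta/3.$$
The minimum of $E(\cdot\mid X)$ over $\mathcal O$ is therefore attained in the interior. It is a local minimum whose overlap with $x_{j,0}$ is $C_{j1}m+o(1)$. Let $m\uparrow m_*$. $\square$

## C Full Derivation of Theorem 5.1

We divide the start of a chain into blocks, show that some block has lower energy than a block on each side of it, and trap a local minimum between those two.

It suffices to treat chain 1. Its versions at times $t<T$ are stored independently, each with a fixed probability $q\in(0,1)$. Use Lemma A.1, and in this appendix write $y_t$ for $y_{1,t}$. The distance $\|y_s-y_t\|$ increases with $|s-t|\le L/2$. When $\kappa|s-t|\to0$, it is of order $\sqrt{|s-t|}/\beta$.

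### C.1 Block values

Put $r=\beta^{-0.45}$ and $n=\lceil\beta^{1.2}\rceil$. Starting from $t=0$, form $3\lceil\sqrt\beta\rceil$ consecutive blocks of $2n+1$ times each. They cover $O(\beta^{1.7})=o(1/\kappa)$ times, so all the corresponding $y_t$ lie within $o(1)$ of $x_{1,0}$.

For a block with centre $c$, define its *value* to be
$$\mathcal E=\min_{\|\xi-y_c\|\le2r}E\big(\xi\mid\{y_t:t\text{ is in the block and is stored}\}\big),$$
with $\mathcal E=\infty$ if nothing in the block is stored. By shift invariance, the block values are independent and identically distributed.

Call a block *good* if every run of $\lceil\beta\rceil$ consecutive times in it contains a stored time and at least $(1-q)\beta/2$ omitted times. By Hoeffding's inequality, all blocks are good with probability $1-o(1)$. A good block has a stored point within $O(\beta^{-1/2})=o(r)$ of $y_c$, so its value is at most $-\frac12$.

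On the ball $\|\xi-y_c\|\le2r$ of a good block, the block contributes at least $e^{-4.5\beta^{0.1}}$ to the Gaussian sum in (1). The other points of chain 1 with $t<T_0$ are at distance $\Omega(\beta^{-0.4})$, so they contribute $e^{-\Omega(\beta^{0.2})}$. All remaining memories contribute $e^{-\Omega(\beta)}$. Therefore
$$\text{on this ball, the block energy and }E(\cdot\mid X)\text{ differ negligibly.}\tag{23}$$

### C.2 Block values fluctuate

Let $\mu$ be a median of $\mathcal E$. Then $\mu\le-\frac12$ for large $\beta$. We claim that
$$\Pr(\mathcal E\le\mu-\beta^{-4})=\Omega(\beta^{-0.2}).\tag{24}$$

Take a good configuration of a block with $\mathcal E\le\mu$, and let $\xi$ attain its value. By (1), some stored $y_t$ in the block has $\beta\|\xi-y_t\|^2/2\le\log(2n+1)$. There are at least $(1-q)\beta/2$ omitted times $s$ in the block with $|s-t|\le\lceil\beta\rceil$. Each satisfies
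$$\beta\|\xi-y_s\|^2/2\le\big(\sqrt{\log(2n+1)}+O(1)\big)^2\le1.3\log\beta.$$
Storing such an $s$ adds at least $\beta^{-1.3}$ to a Gaussian sum of size at most $2n+1$. It therefore lowers the value by at least $\beta^{-4}$.

Adding one time multiplies the probability of the configuration by $q/(1-q)$, and each resulting configuration arises in at most $2n+1$ ways. The configurations that we started from have total probability at least $\frac12-o(1)$. Double counting gives
$$\Pr(\mathcal E\le\mu-\beta^{-4})\ge\frac{q\beta}{2(2n+1)}\Big(\frac12-o(1)\Big),$$
which proves (24).

### C.3 Trapping a local minimum

By independence and (24), the following holds with probability $1-o(1)$. All blocks are good, the first and last thirds of the blocks each contain one of value at least $\mu$, and the middle third contains one of value at most $\mu-\beta^{-4}$. Let $c_1<c_2<c_3$ be the centres of these three blocks.

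Let $\mathcal T$ be the union of the closed balls of radius $r$ around $y_t$ for $c_1\le t\le c_3$, and let $\xi$ minimize $E(\cdot\mid X)$ over $\mathcal T$. A point attaining the value of the middle block is within $O(\sqrt{\log\beta/\beta})=o(r)$ of one of that block's memories, so it lies in $\mathcal T$. By (23),
$$E(\xi\mid X)\le\mu-\beta^{-4}/2<-\tfrac12.$$
By (23) again, $\xi$ is at distance more than $2r$ from both $y_{c_1}$ and $y_{c_3}$.

The Gaussian sum in (1) exceeds $1$ at $\xi$. Other chains and times $t\ge T_0$ contribute $o(1)$ to it, so $\|\xi-y_s\|=o(r)$ for some $0\le s<T_0$. Also $\|\xi-y_t\|\le r$ for some $t\in[c_1,c_3]$. If $s<c_1$, then $\|y_s-y_{c_1}\|\le\|y_s-y_t\|\le r+o(r)$. This would put $\xi$ within $2r$ of $y_{c_1}$, a contradiction. The case $s>c_3$ is excluded in the same way.

Thus $s\in[c_1,c_3]$, and $\xi$ is an interior point of $\mathcal T$. It is a local minimum of $E(\cdot\mid X)$ within $o(1)$ of $x_{1,0}$. Since all local minima have norm at most $1$, we conclude that $m_1\to1$ in probability. $\square$
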